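# The Fourth-Root Barrier for Low-Dimensional Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

LDAdam (Robert et al., 2025) trains an $n\times m$ weight matrix, $n\le m$, by taking adaptive steps in changing subspaces of rank $r$. Its analysis, which covers an AMSGrad-type version of the method, loses a factor $n/r$ for smooth non-convex objectives and $(n/r)^2$ under the Polyak-Łojasiewicz (PL) condition. We determine how far a better choice of subspaces can reduce these factors. We consider the analyzed version with a constant step size and bounded stochastic gradients, in the worst case over $m$ and for long horizons. Every contractive rule for choosing subspaces, even a randomized and history-dependent one, loses a factor $\Omega(1+n^{1/4}/r)$ in the non-convex rate at every step size. A new randomized rule loses only $O(1+n^{1/4}\sqrt{\log n}/r)$. Up to one more logarithm, the same factors govern the PL rate for step sizes up to $T^{-1/2}$. The exact SVD loses $\Theta(1+\sqrt n/r)$, so the best low-rank approximation can be a polynomially suboptimal choice of subspace.

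## 1 Introduction

Low-rank optimizers save memory by keeping Adam's statistics in a small subspace. The usual choice is the leading singular subspace of a gradient or momentum matrix, or a cheap approximation of it (Zhao et al., 2024). LDAdam (Robert et al., 2025) changes the subspace at every step and returns the discarded information through error feedback. Its convergence proof allows any rule that captures a fixed fraction of the compressed matrix. With the SVD, the proved rates after $T$ steps are $O(\frac nr\frac1{\sqrt T})$ in general and $O((\frac nr)^2\frac{\log T}T)$ under the PL condition.

We ask which rule is best, and what slowdown remains under it. The question arises from a feature particular to LDAdam. To keep its preconditioner monotone in a moving basis, the analyzed version normalizes by the largest second-moment entry seen so far. A single large projected entry therefore shortens all later steps. A good rule must drain the error buffer while keeping every projected entry small.

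**Contributions.** We resolve this trade-off up to a factor $\sqrt{\log n}$, for the analyzed version with constant step size and fixed $\beta_1,\beta_2,\epsilon$.

First, we prove a lower bound for all contractive rules. For large $T$ and every step size, there is one smooth problem on which they all slow down by $\Omega(1+n^{1/4}/r)$. For step sizes above $T^{-1/2}$, the number of columns of this problem grows with $T$.

Second, we give a rule, the *graded sketch*, that nearly attains the bound and changes nothing else in the algorithm (Theorem 1). The rank at which the slowdown can be made constant is therefore $n^{1/4}$, up to $\sqrt{\log n}$.

Third, we show that the PL rate depends on the same factor nearly linearly (Theorem 2). Theorem 3 supplies the other two rows of Table 1 for comparison.

*Table 1: Worst-case factor multiplying $T^{-1/2}$ for large $T$, with the step size tuned. The previous bound is $O(n/r)$ in each row.*

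| Subspace rule | Lower bound | Upper bound |
|---|---|---|
| Worst rule with the SVD's contraction factor | $n/r$ | $n/r$ |
| Exact SVD | $1+\sqrt n/r$ | $1+\sqrt n/r$ |
| **Best contractive rule** | $1+n^{1/4}/r$ | $1+n^{1/4}\sqrt{\log n}/r$ |

## 2 Related work

**Subspace Selection.** Without error feedback, SVD subspaces can prevent convergence, and random subspaces restore it (He et al., 2025). With error feedback, a single power iteration can also fail (Xie et al., 2025). Luo et al. (2026) equip LDAdam with a streaming PCA update, and Thomas (2026) finds that much of the leading subspace is not reproducible across mini-batches. Non-uniform sampling of directions appears in ATOMO (Wang et al., 2018), where it minimizes the variance of an unbiased compressor. These works do not bound what the best rule can achieve in LDAdam.

**Error Feedback.** For SGD, error feedback removes compression from the leading term of the rate (Stich and Karimireddy, 2020). We use their virtual-iterate technique. Tang et al. (2021) observed that the buffer contaminates Adam's second moment. Moayedikia (2026) obtains rank-free buffer bounds by damping the feedback, at the price of an error floor. The lower bounds of Huang et al. (2022) let an adversary choose the compressor. Ours lets the algorithm choose it.

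**Cup Games and Lower Bounds for SGD.** In a cup game, one player fills cups and another empties a few per round (Dietz and Sleator, 1987; Kuszmaul, 2020). Our SVD bound adapts the classical invariant on the average of the $k$ fullest cups. The game behind our main result is different, since the emptier may mix directions and is charged for the largest entry it removes. To handle large step sizes, we adapt the idea of Drori and Shamir (2020) of letting noise push fresh coordinates across small bumps.

**LDAdam Comparison.** Robert et al. (2025) is the closest work. We use its algorithm, its assumptions and its Frobenius bound on the buffer. Its dimension $d$ is our $n$. We know of no sharper rank dependence for this algorithm in the literature, and of no lower bound.

## 3 Subspace Selection in LDAdam

### 3.1 The LDAdam Recursion

Let $1\le r\le n\le m$, $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $\alpha=1-\beta_1$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry of a whole matrix, and $X^{\circ2}$ for the entrywise square.

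**Algorithm 1 (LDAdam, analytical view, on matrices).** Start with $\xi_1,m_0,v_0,\tilde v_0,U_0$ equal to zero. Let $\lambda_1=0$, and $\lambda_t=(1-\beta_2^{t-1})/(1-\beta_1^{t-1})^2$ for $t>1$. Given the stochastic gradient $g_t$ at $\theta_t\in\mathbb R^{n\times m}$:

1. Set $A_t=g_t+\xi_t$ and $B_t=\beta_1U_{t-1}m_{t-1}+\alpha A_t$.
2. Choose $U_t\in\mathbb R^{n\times r}$ with orthonormal columns. Set $P_t=U_tU_t^\top$ and $R_t=U_t^\top U_{t-1}$.
3. Set $a_t=U_t^\top A_t$ and $m_t=\beta_1R_tm_{t-1}+\alpha a_t$.
4. Set $v_t=\beta_2\big|R_t^{\circ2}v_{t-1}+\lambda_t\big((R_tm_{t-1})^{\circ2}-R_t^{\circ2}m_{t-1}^{\circ2}\big)\big|+(1-\beta_2)a_t^{\circ2}$.
5. Set $\tilde v_t=\max(v_t,\|\tilde v_{t-1}\|_{\max})$ and $\theta_{t+1}=\theta_t-\eta U_t\big(m_t/\sqrt{\tilde v_t+\epsilon}\big)$.
6. Set $\xi_{t+1}=(I-P_t)B_t/\alpha$.

A *rule* carries out step 2. It may use fresh randomness and the entire history, including $g_t$. Given a gradient bound $G$, it is *contractive* if, for some $q<1$, it ensures $\|(I-P_t)B_t\|\le q\|B_t\|$ on all gradient sequences bounded by $G$. The *SVD rule* takes $r$ leading left singular vectors of $B_t$ and has $q=\sqrt{1-r/n}$.

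Put $b_t=B_t/\alpha$ and $b_0=z_0=0$. Substitution gives
$$b_t=z_{t-1}+g_t,\qquad z_t=(I-\alpha P_t)b_t,\tag{1}$$
$$m_t=\alpha U_t^\top b_t,\qquad a_t=U_t^\top(b_t-\beta_1P_{t-1}b_{t-1}).\tag{2}$$
Since $z_t=\beta_1b_t+\alpha(I-P_t)b_t$, a contractive rule has $\|z_t\|\le(\beta_1+\alpha q)\|b_t\|$. Hence
$$\|z_t\|\le\|b_t\|\le D:=\frac{G}{\alpha(1-q)}.\tag{3}$$
Each column satisfies
$$\|z_te_j\|^2=\|b_te_j\|^2-(1-\beta_1^2)\|P_tb_te_j\|^2.\tag{4}$$

### 3.2 The Origin of the Fourth Root

Informally, a rank-$r$ rule needs $n/r$ steps to visit all directions. Gradients proportional to the identity can therefore force some buffer column to reach length $s\approx\sqrt n/r$. Unit gradients aligned with that column then add about $s$ to its squared length per step. By (4), a rule whose projected entries are at most $K$ removes at most $rK^2$ per step. Stability requires $rK^2\gtrsim s$, that is, $K\gtrsim n^{1/4}/r$.

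The SVD can expose the whole column as one entry of size $s$. To reach the smaller value, a rule should meet long columns almost orthogonally and shorten them gradually.

### 3.3 The Graded Sketch

For $n<256$ or $r>\sqrt n$, we define the graded sketch to be the SVD rule. Otherwise let $c_0=1/187500$ and $q=\sqrt{1-c_0r/n}$, take $D$ from (3), and set
$$p=3+\lceil\log_2(D/G)\rceil,\qquad\tau=2n^{-1/4}\sqrt{2\ln(40rD^2/G^2)}.$$

**Algorithm 2 (Graded sketch).**

1. Sort the columns $x_1,\dots,x_m$ of $b_t$ so that their lengths satisfy $\ell_1\ge\dots\ge\ell_m$. Let $J=\{j:\ell_j\ge\ell_1/4\}$.
2. By QR factorization, find an orthonormal basis $w_1,\dots,w_n$ with $x_j\in\operatorname{span}(w_1,\dots,w_j)$ for $j\le n$. Set $\Sigma=\sum_ii^{-1/2}w_iw_i^\top$.
3. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times r}$. Set $Y=\Sigma^{1/2}\Omega$ and $U_t=Y(Y^\top Y)^{-1/2}$.
4. Repeat step 3 until the following tests pass.
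   - **(T1)** $\|P_tb_t\|^2\ge c_0\frac rn\|b_t\|^2$.
   - **(T2)** $\sum_{j\in J}\ell_j^{p-2}\|P_tx_j\|^2\ge c_0\frac r{\sqrt n}\sum_{j\in J}\ell_j^p/\sqrt j$.
   - **(T3)** $\|U_t^\top x\|_{\max}\le\tau\|x\|$ for every column $x$ of $b_t$ or $P_{t-1}b_{t-1}$ with $\|x\|\ge G$.

The first test gives contraction, the second keeps columns short, and the third keeps projected entries small.

## 4 Convergence Limits for LDAdam

**Analytical Overview.** Fix $L,\Delta,G,\sigma>0$. A *problem* consists of a width $m\ge n$, an objective, a starting point and a gradient oracle satisfying the assumptions below. Here $\mathbb E_t$ conditions on the history before $g_t$ is drawn.

**Assumption 1.** The function $f$ is $L$-smooth and $f(\theta_1)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2.** Along the iterates, $\mathbb E_tg_t=\nabla f(\theta_t)$ and $\|g_t\|\le G$.

**Assumption 3.** Along the iterates, $\mathbb E_t\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$.

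Constants $c,C>0$ depend only on $L,\Delta,G,\sigma,\epsilon,\beta_1,\beta_2$ and, where it appears, $\mu$. The threshold $T_0$ may also depend on $n,r,q$. Define
$$\kappa_-=1+\frac{n^{1/4}}r,\qquad\kappa_+=1+\frac{n^{1/4}\sqrt{\log n}}r.$$

**Smooth Non-convex Functions.** Our main result is the following.

**Theorem 1 (Non-convex rate).**

*(a) For every $q<1$, $T\ge T_0$ and $\eta>0$, there is a problem on which Algorithm 1, with any rule of contraction factor $q$, satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\ge\frac{c\,\kappa_-}{\sqrt T}.$$
*If $\eta\le T^{-1/2}$, the problem is convex and $m=n+1$. Otherwise $m=n+T^4+T$.*

*(b) With the graded sketch, $\eta=T^{-1/2}$ and $T\ge C(n/r)^4$, the left side is at most $C\kappa_+/\sqrt T$ on every problem.*

**Discussion.** Part (a) applies even to rules that know $f$, $\eta$ and $T$. Enlarging the step size does not cancel the slowdown. In the hard problem, noise first lifts the iterate to a height proportional to $\eta$, and the descent begins only after the normalization has grown. The proof waits for a rare noise pattern, so its $T_0$ can be exponential in a polynomial of $n$ and $1/(1-q)$. This suffices to constrain the leading coefficient of any bound of the form $A/\sqrt T+O(1/T)$, which is the form proved by Robert et al.

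**Functions under the PL Condition.** We next add the following assumption, with $0<\mu\le L$.

**Assumption 4.** For all $\theta$, $\|\nabla f(\theta)\|^2\ge2\mu(f(\theta)-f^*)$.

**Theorem 2 (PL rate).**

*(a) For every $q<1$, $T\ge T_0$ and $0<\eta\le T^{-1/2}$, there is a quadratic problem with $m=n+T$ satisfying Assumption 4 on which any rule of contraction factor $q$ gives*
$$\mathbb Ef(\theta_{T+1})-f^*\ge c\,\kappa_-\frac{\log T}T.$$

*(b) Let $T\ge2$ and $T/\log T\ge C\kappa_+(n/r)^2$. With the graded sketch and a suitable $\eta=\Theta(\kappa_+\log T/T)$, every problem satisfying Assumption 4 has*
$$\mathbb Ef(\theta_{T+1})-f^*\le C\kappa_+\log(2\kappa_+)\frac{\log T}T.$$

**Discussion.** At constant rank, the leading factor falls from $n^2$ to $\widetilde O(n^{1/4})$. No contractive rule has a smaller exponent.

**Theorem 3 (Other rules).**

*(a) For the SVD rule, both parts of Theorems 1 and 2 hold with $1+\sqrt n/r$ in place of $\kappa_-$ and $\kappa_+$.*

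*(b) For some rule with $q=\sqrt{1-r/n}$, they hold with $n/r$ in place of $\kappa_-$ and $\kappa_+$.*

*(c) If $n\ge4r$, $T\ge Cn^3$ and $\eta\le T^{-1/2}$, the non-convex lower bound for the SVD rule holds on a convex $n\times n$ problem with exact gradients.*

**Discussion.** By (b), the factor $n/r$ of Robert et al. cannot be improved using the contraction factor alone. By (c) and Theorem 1(b), the graded sketch separates from the SVD at polynomial horizons when $\eta=T^{-1/2}$.

## 5 Memory Footprint and Runtime

The graded sketch adds no persistent state, since $P_{t-1}b_{t-1}=U_{t-1}m_{t-1}/\alpha$. Each step uses a sort, one $n\times n$ QR factorization, and at most two trials in expectation, each costing $O(nmr)$. It needs $O(n^2+rm)$ temporary storage and knowledge of $G$. It is therefore more expensive than the single power iteration used in practice.

## 6 Discussion

For the analyzed version of LDAdam, the size of the projected entries sets the leading term, and the best achievable slowdown is $\widetilde\Theta(1+n^{1/4}/r)$. The barrier comes from combining error feedback with the uniform maximum in step 5. We make no claim about the practical version, which omits that maximum, or about empirical performance. It remains open whether the factor $\sqrt{\log n}$ is necessary, and whether some rule can beat the fourth root at horizons polynomial in $n$.

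## A Deferred Proofs

### A.1 Key Lemmas

Let $\nu_t=\|\tilde v_t\|_{\max}=\max_{s\le t}\|v_s\|_{\max}$ and $\gamma_t=\eta/\sqrt{\nu_t+\epsilon}$. The sequence $\gamma_t$ is non-increasing, and $\gamma_0=\eta/\sqrt\epsilon$. Define
$$K_t=\max_{s\le t}\max\big\{\|U_s^\top b_s\|_{\max},\ \|U_s^\top P_{s-1}b_{s-1}\|_{\max}\big\}.$$
This is at most the largest column length of $b_1,\dots,b_t$, and hence at most $D$.

**Lemma 1.** *We have $\nu_t\le4K_t^2/(1-\beta_2)$. Moreover, for every column $j$,*
$$\nu_t\ge(1-\beta_2)\max_{s\le t}\|a_s\|_{\max}^2\ge(1-\beta_2)\alpha^2\|P_tb_te_j\|^2/r.$$

*Proof.* Let $s\le t$. By (2), the entries of $m_{s-1}$ and $R_sm_{s-1}$ are at most $\alpha K_t$ in absolute value, and those of $a_s$ are at most $2K_t$. The rows of $R_s^{\circ2}$ sum to at most 1, and $\lambda_s\le\alpha^{-2}$. Since $|x-y|\le\max(x,y)$ for $x,y\ge0$,
$$\|v_s\|_{\max}\le\beta_2(\|v_{s-1}\|_{\max}+K_t^2)+4(1-\beta_2)K_t^2\le\beta_2\|v_{s-1}\|_{\max}+4K_t^2.$$
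This gives the upper bound. For the lower bounds, $v_s\ge(1-\beta_2)a_s^{\circ2}$, and the recursion for $m_t$ gives $\alpha\|P_tb_te_j\|=\|m_te_j\|\le\max_{s\le t}\|a_se_j\|$. ∎

**Lemma 2.** *Let $\bar\theta_1=\theta_1$ and $\bar\theta_{t+1}=\bar\theta_t-\gamma_{t-1}g_t$. For a contractive rule, $\|\theta_t-\bar\theta_t\|\le2\gamma_0D$ for all $t$.*

*Proof.* The entries of $\eta/\sqrt{\tilde v_t+\epsilon}$ lie in $[\gamma_t,\gamma_{t-1}]$. So $\theta_{t+1}-\theta_t$ equals $-\gamma_{t-1}U_tm_t$ up to an error of norm at most $(\gamma_{t-1}-\gamma_t)D$. These errors sum to at most $\gamma_0D$. Also $U_tm_t=g_t+z_{t-1}-z_t$, and
$$\sum_{s\le t}\gamma_{s-1}(z_s-z_{s-1})=\gamma_{t-1}z_t+\sum_{s<t}(\gamma_{s-1}-\gamma_s)z_s$$
has norm at most $\gamma_0D$. ∎

### A.2 Keeping the Entries Small

**Lemma 3.** *The SVD rule has $K_t\le\frac G\alpha(1+4\sqrt n/r)$.*

*Proof.* Let $\|X\|_{(k)}$ be the mean of the $k$ largest singular values of $X$, padded with zeros. This is a norm, and $\|X\|_{(k)}\le\|X\|/\sqrt k$. The SVD rule gives $\|(I-P_t)b_t\|_{(k)}\le\|b_t\|_{(k+r)}$. Let $S_k=\sup_t\|b_t\|_{(k)}$, which is finite by (3). Then (1) yields
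$$S_k\le\beta_1S_k+\alpha S_{k+r}+G/\sqrt k,\qquad\text{so}\qquad S_k\le S_{k+r}+\frac G{\alpha\sqrt k}.$$
Sum over $k=1,1+r,\dots$ below $n$. The terms $k^{-1/2}$ total at most $1+2\sqrt n/r$. For $k\ge n$ we have $S_k\le D/\sqrt n\le2G\sqrt n/(\alpha r)$. Finally, $K_t\le S_1$. ∎

**Lemma 4.** *Let $n\ge256$ and $r\le\sqrt n$. Each trial of Algorithm 2 passes with probability at least $1/2$.*

*Proof.* By (T1) at earlier steps, (3) holds up to time $t$. We use two Gaussian estimates:
$$\mathbb E\|\Sigma^{1/2}\Omega\|_{\rm op}\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{r\|\Sigma\|_{\rm op}},\qquad\Pr\big(\sigma_{\min}(\Omega)<\sqrt n-\sqrt r-u\big)\le e^{-u^2/2}.$$
See Halko et al. (2011, Proposition 10.1) and Davidson and Szarek (2001, Theorem II.13). Here $n^{-1/2}I\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le2\sqrt n$. By Markov's inequality and the choice $u=2.2$, each of the bounds
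$$\|Y\|_{\rm op}\le25n^{1/4},\qquad\sigma_{\min}(Y)\ge n^{1/4}/2\tag{5}$$
fails with probability at most $0.1$.

A nonnegative quadratic form $Q$ in centered Gaussians satisfies $\mathbb Ee^{-uQ}\le(1+2u\mathbb EQ)^{-1/2}$, by diagonalization. Taking $u=150/\mathbb EQ$ gives $\Pr(Q<\mathbb EQ/300)\le\sqrt{e/300}<0.1$. Apply this to $\sum_j\|Y^\top x_j\|^2$ and to $\sum_{j\in J}\ell_j^{p-2}\|Y^\top x_j\|^2$. By the choice of basis,
$$\mathbb E\|Y^\top x_j\|^2=r\,x_j^\top\Sigma x_j\ge r\ell_j^2/\sqrt{\min(j,n)}.$$
Since $\|P_tx\|\ge\|Y^\top x\|/\|Y\|_{\rm op}$, these two events and (5) imply (T1) and (T2).

For (T3), fix $x\ne0$. For orthogonal $O$, replacing $Y$ by $YO$ preserves its law and replaces $U_t$ by $U_tO$. Hence the direction $w$ of $U_t^\top x$ is uniform and independent of $\|Y^\top x\|$. The vector $\|Y^\top x\|w$ is therefore centered Gaussian, with coordinate variances at most $\|x\|^2$. Under (5),
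$$|(U_t^\top x)_i|\le2n^{-1/4}\|Y^\top x\||w_i|.$$
At most $2D^2/G^2$ columns are tested, each with $r$ coordinates. The Gaussian tail bound and the definition of $\tau$ add failure probability at most $0.1$. The five failure probabilities sum to at most $1/2$. ∎

**Lemma 5.** *The graded sketch has $K_t\le C\kappa_+$ on every gradient sequence bounded by $G$.*

*Proof.* Lemma 3 covers $n<256$ and $r>\sqrt n$. In the remaining case, put
$$H=\max\Big\{4pG,\ \frac{12G(2+pr\tau^2)\sqrt n}{\alpha c_0r}\Big\}\le C\Big(\frac{\sqrt n}r+\log^2n\Big).$$
Let $\Psi_t=\sum_j\|b_te_j\|^p$. We claim that $\Psi_{t+1}\le\Psi_t$ whenever the longest column of $b_t$ has $\ell_1\ge H$.

Write $S=\sum_{j\in J}\ell_j^p/\sqrt j$. The lengths are sorted, so $S\ge\sqrt j\,\ell_j^p$ for each $j\in J$. Consequently
$$\sum_{j\in J}\ell_j^{2p}\le S^2.\tag{6}$$

*Decrease from projection.* For $j\in J$ we have $\ell_j\ge pG$. Thus (T3) gives $\chi_j:=\|P_tx_j\|^2/\ell_j^2\le r\tau^2$. By (4), passing from $b_t$ to $z_t$ reduces $\ell_j^p$ by a fraction at least
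$$1-e^{-p\alpha\chi_j/2}\ge\frac{p\alpha\chi_j}{2+pr\tau^2}.$$
By (T2), the total decrease is at least $12pGS/H$.

*Increase from the gradient.* Let $d_j$ be the corresponding column lengths of $g_{t+1}$, so that $\sum_jd_j^2\le G^2$. By Cauchy–Schwarz, the increase is at most
$$p\sum_jd_j(\ell_j+d_j)^{p-1}\le pG\Big(\sum_j(\ell_j+d_j)^{2p-2}\Big)^{1/2}.$$
For $j\in J$, we have $d_j\le\ell_j/p$, so $(\ell_j+d_j)^{p-1}\le e\,\ell_j^{p-1}\le11\ell_j^p/\ell_1$. By (6), these terms have Euclidean norm at most $11S/\ell_1$. For $j\notin J$, we have $\ell_j+d_j\le\ell_1/2$. Since $2^{p-2}\ge2D/G$, those terms have Euclidean norm at most
$$(\ell_1/2)^{p-2}(D+G)\le\ell_1^{p-1}\le S/\ell_1.$$
The increase is thus at most $12pGS/\ell_1$, which proves the claim.

If instead $\ell_1<H$, all columns of $b_{t+1}$ have length at most $2H$, and so $\Psi_{t+1}\le(2H)^{p-2}D^2$. By induction, this bound on $\Psi$ holds at all times. It is at most $(8H)^p$, so all columns have length at most $8H$. Now (T3) gives
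$$K_t\le\max(G,8H\tau)\le C\Big(1+\frac{n^{1/4}\sqrt{\log n}}r+\frac{\log^{5/2}n}{n^{1/4}}\Big)\le C\kappa_+.\qquad∎$$

### A.3 Forcing a Large Entry

Let $\omega=\min(G,\sigma)/4$. Consider gradients of norm at most $G$ of the form
$$g_t=[\,\zeta_tZ_t,\ g_t'\,].\tag{7}$$
The amplitude $\zeta_t\in(0,1]$ is determined by the past, and $g_t'$ vanishes outside its first row. The $n\times n$ matrix $Z_t$ is drawn independently of the past and of $g_t'$, from a fixed mean-zero law with $\|Z_t\|\le\omega$.

We call this law a *trigger of strength $\Lambda\ge1$* for a rule if there are $N$ and $\pi>0$ with the following property. Conditionally on any history, the next $N$ steps with amplitude 1 end with $\gamma_t\le\gamma_0/\Lambda$ with probability at least $\pi$. We then say that the trigger has *fired*. The numbers $N,\pi$ may depend only on $n,r,q$ and the fixed parameters. A trigger fails to fire in $kN$ such steps with probability at most $(1-\pi)^k$.

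**Lemma 6.**

*(a) One law is a trigger of strength at least $c\kappa_-$ for all contractive rules.*

*(b) The SVD rule has a trigger of strength at least $c(1+\sqrt n/r)$.*

*(c) Some rule with $q=\sqrt{1-r/n}$ has a trigger of strength at least $cn/r$.*

*Proof.* Strength 1 is trivial, so assume $n\ge4r$. Forcing $\nu_t\ge V$ gives strength $\sqrt{1+V/\epsilon}$. In each part we prescribe a bounded number of moves that force this whatever the rule does. Each move has conditional probability at least some $\pi_0(n)>0$, so we may take $\pi=\pi_0^N$.

(a) With probability $1/2$, let $Z=\pm\omega I/\sqrt n$ with a uniform sign. Otherwise let $Z=\omega ue_j^\top$, with $u$ uniform on the unit sphere and $j$ uniform in $\{1,\dots,n\}$.

Set $s=\omega\sqrt n/(12r)$ and $k=\lfloor n/(2r)\rfloor\ge n/(4r)$. We first obtain a column of $z$, among the first $n$, of length at least $s$. If $z_t$ has none, prescribe $k$ moves $Z=\omega I/\sqrt n$. By (1), on these columns $z_{t+k}-z_t$ equals $k\omega I/\sqrt n$ minus a matrix of rank at most $kr\le n/2$. Its norm is therefore at least $k\omega/\sqrt2$. So $z_t$ or $z_{t+k}$ has a column of length at least $k\omega/(3\sqrt n)\ge s$, and it must be $z_{t+k}$.

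Let $j$ be that column. Now prescribe moves $\omega ue_j^\top$ with $\langle u,z_{t-1}e_j\rangle\ge\|z_{t-1}e_j\|/2$. As long as $\|P_tb_te_j\|^2<\omega s/2$, equation (4) gives
$$\|z_te_j\|^2\ge\|z_{t-1}e_j\|^2+\omega s/2.$$
By (3), this cannot continue for more than $2D^2/(\omega s)$ steps. When it stops, Lemma 1 gives
$$\nu_t\ge(1-\beta_2)\alpha^2\frac{\omega s}{2r}=\frac{(1-\beta_2)\alpha^2\omega^2}{24}\cdot\frac{\sqrt n}{r^2}.$$

(b) Let $Z$ be diagonal, with $Z_{11}=0$ and the other diagonal entries independent and uniform on $[-\omega/\sqrt n,\omega/\sqrt n]$. By induction, the rows of $b_t$ have disjoint supports and almost surely distinct lengths. Thus $U_t$ consists of signed coordinate vectors.

Prescribe moves in which each $Z_{ii}$, $i\ge2$, has magnitude at least $\omega/(2\sqrt n)$ and the sign of $(z_{t-1})_{ii}$. During $k=\lfloor(n-2)/r\rfloor\ge n/(2r)$ such moves, some row $i\ge2$ is never selected. Its entry reaches magnitude at least $\omega\sqrt n/(4r)$. It keeps growing until the row is selected, which by (3) takes at most $2\sqrt nD/\omega+1$ further moves. At that step row $i$ of $P_{t-1}b_{t-1}$ is zero, so by (2) $a_t$ has an entry $\pm(b_t)_{ii}$. Lemma 1 gives $\nu_t\ge cn/r^2$.

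(c) If $n/r<64G^2/(\alpha\omega)^2$, use the SVD rule and strength 1. Otherwise set $s=\omega n/(4r)$. Since $D\le2Gn/(\alpha r)$, we have $s^2\ge(r/n)D^2$. Let $x$ be a unit vector along $b_te_1$.

If $\|b_te_1\|\ge s$, the rule takes $x$ as the first column of $U_t$, which gives the required contraction. Otherwise it chooses $P_t$ with $x^\top P_tx=r/n$ and $\|P_tb_t\|^2\ge(r/n)\|b_t\|^2$. To see that this is possible, take any rank-$r$ projector with the first property and conjugate it by a uniformly random orthogonal map fixing $x$. The mean is $(r/n)I$, so some conjugate has the second property.

Use the law and the aligned moves of (a), with $j=1$. While $\|b_te_1\|<s$, projection shortens this column by at most $rs/n=\omega/4$, and each move lengthens it by at least $\omega/2$. It therefore reaches length $s$ within $4s/\omega+1$ moves. At the first time in the run that it does so, (2) gives $|(a_t)_{11}|\ge s-\beta_1s=\alpha s$. Apply Lemma 1. ∎

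### A.4 Non-convex Analysis

**Upper bounds.** Suppose $K_t\le K$ always, and set $\Lambda_K=\sqrt{1+4K^2/((1-\beta_2)\epsilon)}$. Lemma 1 gives $\gamma_t\ge\gamma_0/\Lambda_K$. Lemma 2 gives
$$\langle\nabla f(\bar\theta_t),\nabla f(\theta_t)\rangle\ge\tfrac34\|\nabla f(\theta_t)\|^2-4L^2\gamma_0^2D^2.$$
The step $\gamma_{t-1}$ is determined before $g_t$ is drawn. For $L\gamma_0\le1/2$, smoothness therefore yields
$$\mathbb E_tf(\bar\theta_{t+1})\le f(\bar\theta_t)-\tfrac12\gamma_{t-1}\|\nabla f(\theta_t)\|^2+\tfrac12L\gamma_0^2\sigma^2+4L^2\gamma_0^3D^2.$$
Summing over $t$,
$$\frac1T\sum_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\Lambda_K\Big(\frac{2\Delta}{\gamma_0T}+L\gamma_0\sigma^2+8L^2\gamma_0^2D^2\Big).$$
All three rules have $D\le Cn/r$. Lemma 5, Lemma 3 and the bound $K_t\le D$ give the three upper bounds.

**Lower bounds.** Given a trigger of strength $\Lambda$, we prove the bound $c\Lambda/\sqrt T$. Lemma 6 then gives the three lower bounds. Below, $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with $n,r,q$ fixed, uniformly in $\eta$ and the rule. For a small constant $\delta>0$, put
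$$s=\sqrt\delta\,T^{-1/4},\qquad\rho=\gamma_0\sqrt T,\qquad\text{so that }\ \gamma_0s^2T=\delta\rho.$$
We start at $\theta_1=0$ and mark the coordinates of $\bar\theta_t$ with bars. By Lemma 2, $\|\theta_t-\bar\theta_t\|=o(\rho)$.

**Case 1: $\eta\le T^{-1/2}$.** Here $\rho\le\epsilon^{-1/2}$. Let $y=\theta_{1,n+1}$ and $f=\varphi(y)$. Take $\varphi'=-s\sqrt\Lambda$ for $y\le2+\gamma_0sT/\sqrt\Lambda$. Over the next unit interval $\varphi'$ rises linearly to zero, and it stays zero afterwards. This $f$ is convex, with smoothness constant $o(1)$ and initial gap $\delta\rho+o(1)$. With the oracle $\nabla f+[Z,0]$, Assumptions 1–3 hold for small $\delta$ and large $T$.

With probability $1-o(1)$, the trigger fires within $\sqrt T$ steps. During those steps $\bar y$ moves by $o(1)$. Afterwards it moves by at most $\gamma_0s/\sqrt\Lambda$ per step. Hence $\|\nabla f(\theta_t)\|^2=\Lambda s^2=\delta\Lambda/\sqrt T$ for all $t\le T$.

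**Case 2: $\eta>T^{-1/2}$.** Here $\rho>\epsilon^{-1/2}$. After the first $n$ columns, place $T^3+1$ blocks of $T$ columns. For $0\le i\le T^3$, let $E_i$ have entries $T^{-1/2}$ in the first row of block $i$, and zeros elsewhere. These matrices are orthonormal. Put $y=\langle\theta,E_0\rangle$, $x_i=\langle\theta,E_i\rangle$ for $i\ge1$, and $\ell=\gamma_0\omega$.

*The objective.* Fix smooth $\psi,\chi:\mathbb R\to[0,1]$ that vanish at 0, with $\psi=1$ outside $(-1/4,1/4)$ and $\chi=1$ on $[1/10,\infty)$. Define
$$h=\frac1T\sum_{i\ge1}\psi(x_i/\ell),\qquad W=\chi(h).$$
Since $\psi\ge0$ has bounded second derivative, $(\psi')^2\le C\psi$. Using $T\ell^2=\rho^2\omega^2$, we get $\|\nabla h\|^2\le Ch/\rho^2$. Consequently
$$\|\nabla W\|\le C/\rho,\qquad\|\nabla^2W\|_{\rm op}\le C/\rho^2,\qquad|\partial_{x_i}W|\le C/(T\ell).\tag{8}$$

Let $Y_1=\gamma_0sT/4$ and $Y_2=Y_1+4\rho+\gamma_0sT/\sqrt\Lambda$. Define $\varphi$ by $\varphi(+\infty)=0$ and
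$$-\varphi'=\begin{cases}s&\text{on }[-\rho,\,Y_1+3\rho],\\ s\sqrt\Lambda&\text{on }[Y_1+4\rho,\,Y_2],\\ 0&\text{outside }[-2\rho,\,Y_2+\rho],\end{cases}$$
with linear interpolation in between. Then $0\le\varphi\le\frac54\delta\rho+o(\rho)$ and $|\varphi'|=o(1)$, and $\varphi'$ has Lipschitz constant $o(1/\rho)$.

Set $f=W\varphi(y)$. By (8), $\|\nabla f\|\le C\delta+o(1)$, and $\nabla f$ has Lipschitz constant $(C\delta+o(1))/\rho$. For small $\delta$ and large $T$, these are at most $G/2$ and $L$. Also $f(0)=f^*=0$.

*The oracle.* Return
$$g=\nabla f(\theta)\pm\omega E_I+[\zeta Z,0].$$
The sign and the index $I\in\{1,\dots,T^3\}$ are uniform and independent. The amplitude is $\zeta=1$ if $y\ge Y_1$, and $\zeta=T^{-2}$ otherwise. This oracle has the form (7) and satisfies Assumptions 2 and 3. The sequence $\bar y_t$ is non-decreasing.

*Step 1: until $y$ first reaches $Y_1$, we have $\gamma_t\ge\gamma_0/2$.* During this period, the first $n$ columns of $b_t$ have length at most $\omega/T$, by (1) and (4). Within each block the columns of $b_t$ are identical, so they have length at most $D/\sqrt T$. Lemma 1 gives $\nu_t=o(1)$, which proves the claim. In this period $\bar y$ gains at most $\gamma_0s$ per step. Since $sT\to\infty$, Lemma 2 shows that the period includes the first $t_1=\lceil T/8\rceil$ steps.

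*Step 2: with probability $1-o(1)$, $W(\theta_t)=1$ for $t_1<t\le T$.* With probability at least $1-1/T$, the $T$ sampled indices are distinct. Work on this event, and consider the indices sampled in the first $t_1$ steps.

Before $i$ is sampled, its block receives zero gradient, so $x_i=\bar x_i=0$. Immediately afterwards, $|\bar x_i|\ge\ell/2$ by Step 1. At later steps $\bar x_i$ changes only when $|x_i|<\ell/4$. By (8), each such change is at most $C\gamma_0\rho/(T\ell)=O(\ell/\sqrt T)$.

Call $i$ *lost* once $|\bar x_i|$ subsequently falls below $3\ell/8$. Until then, every change requires $|x_i-\bar x_i|>\ell/8$. By Lemma 2, at most $Q=(16D/\omega)^2$ indices satisfy this inequality at any one time. Losing an index requires total movement at least $\ell/8$, so only $O(Q\sqrt T)$ indices are lost by time $T$. For $t_1<t\le T$, at least $t_1-O(Q\sqrt T)-Q\ge T/10$ indices therefore have $|x_i|\ge\ell/4$. Thus $W=1$.

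*Step 3: on the same event, $\bar y_t\ge Y_1+5\rho$ for $3T/4\le t\le T$.* After time $t_1$, $\bar y$ gains at least $\gamma_0s/2$ per step until $y$ reaches $Y_1$. This happens by time $5T/8+o(T)$. Every contractive rule has $\gamma_t\ge\gamma_0/\Lambda_D$, and $Y_2\ge Y_1+6\rho$ for large $T$. So $\bar y$ reaches $Y_1+5\rho$ within $6\rho\Lambda_D/(\gamma_0s)+1=o(T)$ further steps.

*Step 4: the descent is slow.* Once $\bar y\ge Y_1+\rho$, the amplitude stays equal to 1. At least $\rho/(\gamma_0s)-1\to\infty$ further steps pass before $\bar y$ exceeds $Y_1+2\rho$. The probability that the trigger fails to fire in these steps is $o(1)$. After it fires, $\bar y$ gains at most $\gamma_0s/\sqrt\Lambda$ per step, so $y_t\le Y_2$ through time $T$.

Combining the steps, with probability $1-o(1)$ we have $W(\theta_t)=1$ and $y_t\in[Y_1+4\rho,Y_2]$ for all $3T/4\le t\le T$. At these times $\|\nabla f(\theta_t)\|^2\ge\delta\Lambda/\sqrt T$. ∎

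**Proof of Theorem 3(c).** Let $\omega_1=\min(\omega,L,\Delta/4)$. Let $V$ be diagonal, with $V_{11}=0$ and the other diagonal entries in $[1/(2\sqrt n),1/\sqrt n]$. Take $\theta_1=0$ and
$$f(\theta)=\varphi(\theta_{11})+\varphi_1(\langle V,\theta\rangle).$$
Here $\varphi$ is as in Case 1, with the strength $\Lambda=\Theta(1+\sqrt n/r)$ that Lemma 6(b) gives for $\omega_1$. The derivative $\varphi_1'$ equals $-\omega_1$ up to 1, rises linearly to zero on $[1,2]$, and then stays zero. The assumptions hold for small $\delta$ and $T\ge Cn^3$.

The argument of Lemma 6(b) uses $N\le Cn^{3/2}$ moves. During the first $N$ steps, $\|\theta_t\|\le\gamma_0(NG+2D)\le1$, so the gradient is a constant diagonal matrix. Each diagonal entry of $b_t$ is the corresponding gradient entry times one of finitely many positive numbers. A generic $V$ therefore avoids ties, and every one of these steps is a prescribed move. Hence $\gamma_N\le\gamma_0/\Lambda$. As in Case 1, $|\varphi'|^2=\delta\Lambda/\sqrt T$ at every iterate up to time $T$. ∎

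### A.5 Analysis Under the PL Condition

**Upper bounds.** Suppose $K_t\le K$ always, and choose $\gamma_0=4\Lambda_K\log T/(\mu T)$. The condition on $T$ ensures $4L\gamma_0D^2\le G^2$. Write $F_t=f(\bar\theta_t)-f^*$, $\gamma=\gamma_{t-1}$ and $\lambda=1/(2\gamma_0G^2)$.

By Lemma 2, $\|\mathbb E_tg_t-\nabla f(\bar\theta_t)\|^2\le L\gamma_0G^2$. Smoothness and Hoeffding's lemma, applied to $\langle\nabla f(\bar\theta_t),g_t\rangle$, give
$$\log\mathbb E_te^{\lambda F_{t+1}}\le\lambda\Big(F_t-\frac\gamma2\|\nabla f(\bar\theta_t)\|^2+\gamma L\gamma_0G^2\Big)+\frac{\lambda^2\gamma^2G^2}2\|\nabla f(\bar\theta_t)\|^2.$$
The last coefficient is at most $\lambda\gamma/4$. With $X_t=\lambda F_t-L/\mu$, Assumption 4 yields
$$\mathbb E_te^{X_{t+1}}\le e^{(1-\gamma\mu/2)X_t}.$$

Let $u=\gamma_0\mu/(2\Lambda_K)\le1$. If $X_t\ge0$, the right side is at most $e^{(1-u)X_t}$. If $-L/\mu\le X_t<0$, it exceeds that quantity by at most $\gamma_0L/2$. Put $M_t=\mathbb Ee^{X_t}$ and $M=3\Lambda_KL/\mu\ge3$. Jensen's inequality gives
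$$M_{t+1}\le M_t^{1-u}+uM/3.$$
Since $M^{1-u}\le M(1-u/2)$, induction gives $M_{t+1}\le M\exp((1-u)^t\lambda\Delta)$. Using Jensen's inequality again, together with $uT=2\log T$,
$$\mathbb EF_{T+1}\le2\gamma_0G^2(L/\mu+\log M)+\Delta/T^2.$$
Finally, smoothness and $\|\nabla f(\bar\theta_t)\|^2\le2LF_t$ imply
$$f(\theta_t)-f^*\le2F_t+L\|\theta_t-\bar\theta_t\|^2\le2F_t+\gamma_0G^2.$$
The expected error is therefore at most $C\Lambda_K\log(2\Lambda_K)\log T/T$. Substitute the three bounds on $K$.

**Lower bounds.** Fix a trigger of strength $\Lambda$ and $\eta\le T^{-1/2}$. Keep only the first $n$ columns and the block $E_0$. Let $f=\mu y^2/2$ and $d=2\gamma_0D=o(1)$.

In both cases below, $|y_1|\le\omega/\mu$ and the noise has norm at most $\omega$. Lemma 2, applied inductively, gives
$$|\bar y_{t+1}|\le(1-\gamma_{t-1}\mu)|\bar y_t|+\gamma_{t-1}(\omega+\mu d).$$
Hence $|y_t|\le\omega/\mu+2d$ and $\|g_t\|\le G$ throughout.

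*Small steps: $\gamma_0\le\Lambda\log T/(8\mu T)$.* Start at $y_1=\min(\omega/\mu,\sqrt{2\Delta/\mu})$ and use the oracle $\nabla f+[Z,0]$. With probability at least $1/2$, the trigger fires within a number of steps independent of $T$. In that event $\mu\sum_{t\le T}\gamma_{t-1}\le\frac18\log T+o(1)$. Moreover,
$$\bar y_{t+1}+d\ge(1-\gamma_{t-1}\mu)(\bar y_t+d).$$
Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain $y_{T+1}\ge(1-o(1))y_1T^{-1/4}-2d$. The expected error is at least $cT^{-1/2}$, which exceeds $\Lambda\log T/T$ for large $T$.

*Large steps: $\gamma_0>\Lambda\log T/(8\mu T)$.* Start at zero and use the oracle $\nabla f\pm\omega E_0$ with a uniform sign. All columns of $b_t$ have length at most $D/\sqrt T$, so $\gamma_t\ge\gamma_0/2$ by Lemma 1. For large $T$,
$$\mathbb E_t\bar y_{t+1}^2\ge(1-3\gamma_0\mu)\bar y_t^2-\gamma_0\mu d^2+\frac{\gamma_0^2\omega^2}4\ge(1-3\gamma_0\mu)\bar y_t^2+\frac{\gamma_0^2\omega^2}8.$$
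Since $\gamma_0T\to\infty$, this gives $\mathbb E\bar y_{T+1}^2\ge\gamma_0\omega^2/(48\mu)$. Therefore
$$\mathbb Ey_{T+1}^2\ge\tfrac12\mathbb E\bar y_{T+1}^2-d^2\ge c\gamma_0\ge c\Lambda\frac{\log T}T.$$
Together with Lemma 6, this completes the proofs of Theorems 2 and 3. ∎
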